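# Optimal variable selection in the high-dimensional Heckman selection model with nearly singular information

Claude

*Autonomous unpublished manuscript*

## Abstract

Without an exclusion restriction, the information matrix of the Heckman selection model can be arbitrarily close to singular. We study the Gaussian model with $p$ covariates, possibly many more than the sample size $n$, and at most $s$ nonzero slopes in each equation. We assume sub-Gaussian covariates and a curvature condition on the inverse Mills ratio. When $s\log p/n$ is small, an estimator built from convex programs attains the rate $\sqrt{s\log p/n}+g\min\{n^{-1/6},\,n^{-1/2}/(g^2+\alpha^2)\}$ for the outcome slopes, where $g$ is the norm of the selection slopes and $\alpha$ is the error covariance. For $s\le\sqrt p$, or for fixed $p$, this rate is minimax at every strength of selection. Its worst case is $\sqrt{s\log p/n}+n^{-1/3}$, so the costs of dimension and of singularity add. When $s\log p$ is at most of order $\sqrt n$, a thresholding rule recovers the outcome model under a two-term signal condition, and neither term can be dropped. Under further explicit conditions, which let the smallest eigenvalue of the information tend to zero, one scoring step gives an asymptotically normal estimator with the oracle variance.

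**Keywords** Debiased Lasso · Minimax rate · Non-random selection · Oracle property · Singular information

## 1 Introduction

In many studies, whether an outcome is recorded depends on unobserved factors that also drive the outcome. Medical expenditure, for instance, is seen only for people who decide to seek care. Heckman (1976, 1979) described this by two equations with correlated normal errors. The model is easiest to fit when some covariate is known to affect selection alone. Often no such exclusion restriction is available, and a long list of candidate covariates has to be considered for both equations.

The selection correction must then be learned from the curvature of the inverse Mills ratio and from the shape of the observed outcome distribution. Both sources of information fade as the selection slopes and the error correlation approach zero. In the limit the information matrix is singular (Lee and Chesher (1986), Rotnitzky et al. (2000)).

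Ogundimu (2022) applied the adaptive Lasso of Zou (2006) to both equations. He showed that a local maximizer of the penalized likelihood is root-$n$ consistent and has the oracle properties, for a fixed dimension and a fixed parameter with positive definite information. He also noted, following Leeb and Pötscher (2005), that such results are only pointwise. Jin and Lee (2018) studied penalization at a fixed singular point, and Iqbal et al. (2023) proposed a Bayesian selector. With many covariates, Hirukawa et al. (2023) developed double-Lasso inference. Zhu (2014) obtained rates and selection consistency in a semiparametric model, under a restricted eigenvalue condition for the covariates after the selection index is partialled out.

The closest work is Song (2026), which treats a fixed number of covariates with a density bounded above and below on a cube. It shows that the minimax rate for the outcome slopes is $n^{-1/3}$, and that uniform support recovery is possible exactly when the smallest signal is of larger order than $n^{-1/3}$. The estimator compares all pairs of points in a net of the parameter space. Song leaves open efficient computation, sharp rates along all drifting parameter sequences, and adaptation to an unspecified signal size.

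We extend both Ogundimu's and Song's conclusions to sparse models with $p\gg n$, under conditions C1–C3 of Sect. 4.3.

1. Theorem 1 gives a uniform rate with no lower bound on the information, and Theorem 3 shows that it is sharp along every drifting sequence when $p$ is fixed or $s\le\sqrt p$. Song bounds the slope error by the $2/3$ power of the Hellinger distance, which for sparse models would suggest the rate $(s\log p/n)^{1/3}$. The correct worst-case rate is the smaller quantity $\sqrt{s\log p/n}+n^{-1/3}$.
2. Theorem 2(i) gives exact selection for $s\log p$ up to order $\sqrt n$. The signal required of an outcome slope depends on the selection slope of the same covariate. Theorem 3 shows that the slowly diverging factor in this requirement cannot be removed by any rule.
3. Theorem 2(ii) gives asymptotic normality with the oracle variance for $s\log p=o(\sqrt n)$. The smallest eigenvalue of the information may vanish, provided that it dominates $n^{-2/3}$ and $s\log p/n$.

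The adaptive Lasso of Ogundimu (2022) starts from the unpenalized maximum likelihood estimator, which is unavailable when $p>n$, so we use a different estimator. Several ingredients are borrowed. The centred coordinates, the joint use of curvature and third cumulant, and the form of the least favourable path appear in Song (2026). The debiasing weights follow Zhang and Zhang (2014), Javanmard and Montanari (2014) and Athey et al. (2018). Orthogonal moments and sample splitting are used as in Chernozhukov et al. (2018) and Schick (1986). The main new step is to construct two scalar equations for the error covariance whose bias is quadratic in the Lasso error, uniformly through the singularity.

Section 2 sets up the model and Sect. 3 the penalized fits. Section 4 gives the algorithm and the theorems, which are illustrated in Sect. 5. Section 6 discusses limitations. All proofs are in the Appendix.

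## 2 Sample selection model

Let $\mathbf x=(1,x_1,\dots,x_p)^T$ contain all candidate covariates. The outcome and selection equations are

$$Y^*=\beta^T\mathbf x+\sigma\varepsilon_1,\qquad S^*=\gamma^T\mathbf x+\varepsilon_2,$$

where $(\varepsilon_1,\varepsilon_2)$ is standard bivariate normal with correlation $\rho$ and independent of $\mathbf x$. We observe $n$ independent copies of $(\mathbf x,S,Y)$, with $S=I(S^*>0)$ and $Y=SY^*$. Put $\theta=(\beta,\gamma,\sigma,\rho)$, $\alpha=\sigma\rho$, $z=\gamma^T\mathbf x$ and $\Lambda=\phi/\Phi$. One observation has log-likelihood

$$\ell=(1-S)\log\Phi(-z)+S\log\left[\frac1\sigma\phi\Big(\frac{Y-\beta^T\mathbf x}{\sigma}\Big)\Phi\Big(\frac{z+\alpha(Y-\beta^T\mathbf x)/\sigma^2}{\sqrt{1-\alpha^2/\sigma^2}}\Big)\right].\tag{1}$$

Given $\mathbf x$ and $S=1$, the cumulant generating function of $Y$ is

$$\xi\mapsto \xi\beta^T\mathbf x+\sigma^2\xi^2/2+\log\Phi(z+\alpha\xi)-\log\Phi(z),\tag{2}$$

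so the first three cumulants are

$$\mu=\beta^T\mathbf x+\alpha\Lambda(z),\qquad k_2=\sigma^2+\alpha^2\Lambda'(z),\qquad k_3=\alpha^3\Lambda''(z).\tag{3}$$

For a coefficient vector $v$, let $v_+=(v_1,\dots,v_p)$ be its slopes, and let $\|\cdot\|$ be the Euclidean norm. We split the inverse Mills ratio into its tangent at $\gamma_0$ and a remainder:

$$\kappa=\big(\Lambda(\gamma_0),\,\Lambda'(\gamma_0)\gamma_+\big),\qquad q=\Lambda(z)-\kappa^T\mathbf x .$$

Then

$$\mu=b^T\mathbf x+\alpha q,\qquad b=\beta+\alpha\kappa.\tag{4}$$

If $\beta$ and $\gamma$ are sparse, so is $b$, and it will be easy to estimate. The difficulty in recovering $\beta$ thus lies in the single number $\alpha$. Its attainable precision turns out to be

$$r_n=\min\{n^{-1/6},\ n^{-1/2}\nu^{-2}\},\qquad\text{where }\ \nu^2=g^2+\alpha^2,\quad g=\|\gamma_+\|.\tag{5}$$

## 3 Penalized sample selection model

Choose $L\ge\log(2p+2)$ and a constant $A$, and put $\lambda=\sqrt{L/n}$. Split the sample into three folds of nearly equal size. We write $\mathbb P_n$ for the average over the fold in use. On the first fold compute the probit Lasso

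$$\tilde\gamma\in\arg\min_v\big\{-\mathbb P_n\log\Phi\big((2S-1)v^T\mathbf x\big)+A\lambda\|v\|_1\big\}.\tag{6}$$

Define $\tilde z,\tilde\kappa,\tilde q$ by substituting $\tilde\gamma$ for $\gamma$. On the second fold compute

$$(\tilde b,\tilde t)\in\arg\min_{v,\ |t|\le K}\big\{\mathbb P_nS(Y-v^T\mathbf x-t\tilde q)^2+A\lambda\|v\|_1\big\},\tag{7}$$

where $K$ is the bound in condition C2 below. Put $\tilde\mu=\tilde b^T\mathbf x+\tilde t\tilde q$.

The coefficient $\tilde t$ can be a poor estimate of $\alpha$, because $q$ has size only $g^2$. We therefore estimate $\alpha$ afresh on the third fold. Write $\tilde\phi=\phi(\tilde z)$ and $\tilde\Phi=\Phi(\tilde z)$, and define

$$w=\tilde\phi\tilde\Phi,\qquad\zeta=\tilde\Phi(S-\tilde\Phi),\qquad R(t)=\tilde\phi S(Y-\tilde b^T\mathbf x-t\tilde q)-t\Lambda'(\tilde z)\zeta .$$

The term in $\zeta$ cancels the first-order effect of estimating $\gamma$.

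## 4 Computational algorithm and asymptotic results

### 4.1 The optimization routine

Steps 1–3 use the third fold.

**Step 1 (weights).** Let $\iota_j$ be the $j$th coordinate vector. For $j=1,\dots,p$, find observation weights $h_j$ with

$$\mathbb P_nh_j^4\le A,\qquad\|\mathbb P_nh_jw\mathbf x-\iota_j\|_\infty\le A\lambda,$$

and take $h_j=0$ if there are none. Let $h_*$ maximize $\mathbb P_nhw\tilde q$ subject to $\mathbb P_nh^4\le A$ and $\|\mathbb P_nhw\mathbf x\|_\infty\le A\lambda$. These choices use only $\tilde\gamma$ and the covariates.

**Step 2 (error covariance).** Put $\tilde e=Y-\tilde\mu$ and $\langle f_1,f_2\rangle=\mathbb P_n\tilde\phi Sf_1f_2$. Let $\Pi$ be the projection on the span of $1$ and $\Lambda'(\tilde z)$ for this inner product. The curvature and skewness equations are

$$T_1(t)=\mathbb P_nh_*R(t),\qquad T_3(t)=\langle\tilde e^2-3\Pi\tilde e^2,\tilde e\rangle-t^3N,$$

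where $N=\mathbb P_n\{\tilde\phi S\Lambda''(\tilde z)+\Lambda'''(\tilde z)\zeta\}$. Set

$$\check\alpha\in\arg\min_{|t|\le K}\{T_1(t)^2+T_3(t)^2\},\qquad\check\beta=\tilde b-\check\alpha\tilde\kappa .$$

**Step 3 (selection).** Form the debiased slopes

$$\gamma^d_j=\tilde\gamma_j+\mathbb P_nh_j\zeta,\qquad\beta_j^d=\check\beta_j+\mathbb P_nh_jR(\check\alpha).$$

Let $\hat r$ be (5) evaluated at $(\tilde\gamma,\check\alpha)$. For a constant $A_1$ and a slowly diverging sequence $M_n$, select

$$\hat J_\gamma=\{j\ge1:|\gamma_j^d|>A_1\lambda\},\qquad\hat J_\beta=\{j\ge1:|\beta_j^d|>A_1\lambda+\sqrt{M_n}\,|\gamma_j^d|\,\hat r\}.$$

**Step 4 (scoring).** Divide the sample into halves. On one half, repeat (6), (7) and Steps 1–2. Estimate $\sigma^2$ by the average $\tilde\sigma^2$ of $\tilde e^2-\check\alpha^2\Lambda'(\tilde z)$ over the selected units of its third fold. In $(\check\beta,\tilde\gamma,\check\alpha,\tilde\sigma^2)$, set the slopes outside $\hat J_\beta$ and $\hat J_\gamma$ to zero.

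Let $\tilde\psi$ be the gradient of (1) at this point with respect to the remaining coordinates. On the other half, compute $\hat I=\mathbb P_n\tilde\psi\tilde\psi^T$ and add the step $\hat I^{-1}\mathbb P_n\tilde\psi$ of Berndt et al. (1974), omitting it if it is undefined. Exchange the halves and average the two results to obtain $\hat\theta$.

The routine solves $O(p)$ convex programs and a few linear systems, and minimizes univariate polynomials of degree six. It does not use $s$, $g$, $\alpha$ or the covariate distribution.

### 4.2 Variance estimation

Let $J_\beta$ and $J_\gamma$ index the nonzero slopes. Let $\theta_1$ collect these slopes, the two intercepts and $\alpha$. The oracle model has unknown parameter $(\theta_1,\sigma^2)$, and we write $\Sigma_1$ for the $\theta_1$ block of its inverse information per observation. We estimate $\Sigma_1$ by $\hat\Sigma_1$, the corresponding block of $\hat I^{-1}$ averaged over the two halves.

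### 4.3 Asymptotic properties

Fix $K\ge2$ and $K_0>0$. Everything else, including the covariate distribution and $1\le s\le p$, may depend on $n$.

- **C1. Covariates:** for every unit vector $v$, $E(v^T\mathbf x)^2\ge1/K$ and $v^T\mathbf x$ has sub-Gaussian norm at most $K$.
- **C2. Parameters:** $\|\gamma\|\le K$, $1/K\le\sigma\le K$, $|\rho|\le1-1/K$, and $|J_\beta|,|J_\gamma|\le s$.
- **C3. Curvature:** $\inf_vE\{\Lambda(\gamma^T\mathbf x)-v^T\mathbf x\}^2\ge g^4/K_0$.

Condition C3 concerns only the true $\gamma$ and is void when $g=0$. For a fixed model it says that the inverse Mills ratio is not perfectly collinear with $\mathbf x$. Ogundimu (2022) assumes the same when the two equations share their covariates. The designs of Song (2026) satisfy C3 by Lemma A.3 of that paper.

Gaussian covariates obeying C1 satisfy C3 in every dimension, with $K_0$ depending only on $K$. Indeed, if $Z$ is the standardized index $z$, then $Z^2-1$ is orthogonal to $\mathbf x$, and $E\{\Lambda(z)(Z^2-1)\}=\operatorname{Var}(z)E\Lambda''(z)\ge cg^2$.

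Under C1–C3 the smallest eigenvalue of the full information matrix is of exact order $\nu^4$, by Lemma 2 below. It may be zero. Put $a_n=\sqrt{sL/n}$.

**Theorem 1 (Uniform consistency).** *Assume C1–C3, and let $A$ be sufficiently large in terms of $K$ and $K_0$. There are $c_0,C>0$, depending only on $K,K_0,A$, such that the following holds when $a_n\le c_0$. For a random variable $W\ge1$ with $EW^2\le C$, with probability at least $1-C(e^{-L}+n^{-1})$,*

$$\|\tilde\gamma-\gamma\|\le Ca_n,\qquad\|\check\beta_+-\beta_+\|\le W(a_n+g\,r_n).\tag{8}$$

*If also $sL\le\sqrt n$, then on the same event $|\check\alpha-\alpha|\le Wr_n$ and, for all $j\ge1$,*

$$|\gamma_j^d-\gamma_j|\le C\lambda,\qquad|\beta^d_j-\beta_j|\le C\lambda+W\big(n^{-1/2}+|\gamma_j|r_n\big).\tag{9}$$

**Theorem 2 (Oracle properties).** *Consider any sequence of models satisfying C1–C3. Take $A$ as in Theorem 1 and $A_1$ sufficiently large in terms of $K,K_0,A$. Suppose that $L\to\infty$, $sL\le\sqrt n$, $M_n\to\infty$ and $M_n\le n^{1/6}$.*

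*(i) Sparsity: if $|\gamma_j|\ge2A_1\lambda$ for all $j\in J_\gamma$, then $P(\hat J_\gamma=J_\gamma)\to1$. If*

$$|\beta_j|\ge3A_1\lambda+M_n|\gamma_j|r_n\quad\text{for all }j\in J_\beta,\tag{10}$$

*then $P(\hat J_\beta=J_\beta)\to1$.*

*(ii) Asymptotic normality: suppose that both signal conditions hold and that*

$$n\nu^6\to\infty,\qquad sL=o\big(\min\{\sqrt n,\ n\nu^4\}\big).\tag{11}$$

*Then, for every sequence of nonrandom vectors $d\ne0$,*

$$\frac{\sqrt n\,d^T(\hat\theta_1-\theta_1)}{(d^T\Sigma_1d)^{1/2}}\xrightarrow{d}N(0,1),\qquad\frac{d^T\hat\Sigma_1d}{d^T\Sigma_1d}\xrightarrow{p}1 .$$

For a fixed model satisfying C1–C3 with nonsingular information, all hypotheses of Theorem 2 eventually hold with $L=M_n=\log n$. This recovers the oracle properties of Ogundimu (2022) for the present estimator.

**Theorem 3 (Lower bounds).** *Let the design and $\theta$ satisfy C1–C3. Let $\Theta_\gamma$ consist of the parameters that have the same $\gamma$ as $\theta$ and satisfy C2 with $2K$ in place of $K$. Below, $r_n$ is evaluated at $\theta$, and $c>0$ and $n_0$ depend only on $K,K_0$.*

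*(i) For $n\ge n_0$, every estimator $\bar\beta$ satisfies*

$$\sup_{\theta^\circ\in\Theta_\gamma:\ |\alpha^\circ-\alpha|\le r_n}P_{\theta^\circ}\Big[\|\bar\beta_+-\beta^\circ_+\|\ge c\Big\{\sqrt{s\log(ep/s)/n}+g\,r_n\Big\}\Big]\ge c .$$

*(ii) Take any sequence of such models with $\beta_+=0$ and $g>0$, and any rule $\bar J$ with $P_\theta(\bar J=\emptyset)\to1$. Then there are $M_n\to\infty$ and $\theta^\circ\in\Theta_\gamma$ with $|\alpha^\circ|\ge|\alpha|$, outcome support $J_\gamma$ and $|\beta_j^\circ|\ge M_n|\gamma_j|r_n$ for all $j\ge1$, such that $P_{\theta^\circ}(\bar J=\emptyset)\to1$.*

*(iii) If $p\to\infty$, no rule recovers $J_\beta$ with probability tending to one uniformly over the models with $\gamma=0$, $\rho=0$, $\sigma=1$ and a single nonzero outcome slope equal to $c\sqrt{\log p/n}$.*

Over the set in (i), the quantity (5) stays within a factor of four of $r_n$. Hence (8), with $L$ a large multiple of $\log(2p+2)$, is sharp at every $(\gamma,\alpha)$ whenever $p$ is fixed or $s\le\sqrt p$. This settles the question of drifting rates in Song (2026). Parts (ii) and (iii) show that $M_n$ in (10) cannot be kept bounded and that the first term has the right order.

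We always have $gr_n\le\min\{gn^{-1/6},n^{-1/2}/g\}\le n^{-1/3}$, with equality at $\gamma_+=(n^{-1/6},0,\dots,0)$ and $\alpha=0$. Applying Theorem 3(i) and (ii) at this point, together with Theorems 1, 2(i) and 3(iii), gives the following.

**Corollary.** *Let the covariates be standard Gaussian, $p\to\infty$, $s\le\sqrt p$ and $L=\log(2p+2)$. Let $\theta$ range over the class C2.*

*(a) If $a_n\le c_0$, the minimax rate in probability for $\beta_+$ is $\sqrt{s\log p/n}+n^{-1/3}$.*

*(b) Suppose that $sL\le\sqrt n$, and restrict the nonzero outcome slopes to be at least $\tau_n$ in absolute value. Uniformly consistent recovery of $J_\beta$ is possible if $\tau_n\ge C\sqrt{\log p/n}$ and $n^{1/3}\tau_n\to\infty$. Both conditions are necessary, up to the value of $C$.*

In fixed dimension, Theorem 3(ii) also shows that no single rule is consistent for every sequence with $n^{1/3}\tau_n\to\infty$. In this sense full adaptation to the signal size is impossible.

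## 5 Illustration

The table evaluates the theorems for $p=n$, bounded $s$ and $L$ of order $\log n$. Its entries are calculated orders; we report no simulations.

| $g$ | $\alpha$ | $r_n$ | $g\,r_n$ | (11) holds |
|---|---|---|---|---|
| $1$ | any | $n^{-1/2}$ | $n^{-1/2}$ | yes |
| $n^{-1/8}$ | $0$ | $n^{-1/4}$ | $n^{-3/8}$ | yes |
| $n^{-1/6}$ | $0$ | $n^{-1/6}$ | $n^{-1/3}$ | no |
| $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-5/12}$ | yes |
| $n^{-1/3}$ | $0$ | $n^{-1/6}$ | $n^{-1/2}$ | no |

Only the first row has information bounded away from singularity, and the third row is the worst case. In the fourth row, a vanishing correlation already improves the rate. The fixed-dimensional bound in Corollary 4.4 of Song (2026), which involves $g$ alone, gives $n^{-1/3}$ there. In every row, a covariate with $\gamma_j=0$ is detected in the outcome equation at the usual level $\sqrt{\log p/n}$.

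## 6 Concluding remarks

Near singularity in the Heckman model is confined to one direction. Estimating that direction from separate equations keeps its cost from growing with the dimension, and shows that its cost for selection falls on the covariates that enter the selection equation.

The results have limits. They assume normal errors. Condition C3 excludes, for example, selection driven by a single binary covariate. The constants $A$ and $A_1$ depend on the bounds in C1–C3, and we have not analysed data-driven choices. We do not claim that $sL\le\sqrt n$ or (11) is necessary.

## Appendix

Constants $c,C$ depend only on $K,K_0,A$ and on the order of any moment involved. Those that $A$ must exceed do not depend on $A$. In the upper bounds $a_n$ is small, and $n^{-1/2}\le\lambda\le a_n$.

### A.1 The design and the information matrix

We have $-1<\Lambda'<0$ and $\Lambda''>0$ (Sampford (1953)). Since $\log\Phi$ is concave, the centred version of (2) is at most $\sigma^2\xi^2/2$. Thus $e=Y-\mu$ is uniformly sub-Gaussian given $\mathbf x$ and $S=1$. The case $\sigma=\alpha=1$ describes $\varepsilon_2$ given $S=1$, whose cumulants $1+\Lambda'(z),\Lambda''(z),\dots$ are therefore bounded in $z$. So every derivative of $\Lambda$ is bounded.

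Put $u=z-\gamma_0$. Then $q=\Lambda(\gamma_0+u)-\Lambda(\gamma_0)-\Lambda'(\gamma_0)u$, and both partial derivatives of this expression in $(\gamma_0,u)$ are bounded by $C|u|$. Hence, for fixed $\tilde\gamma$,

$$|q|\le Cu^2,\qquad\|\tilde q-q\|_{L^k}\le C(g+a_n)a_n\quad\text{if }\|\tilde\gamma-\gamma\|\le Ca_n.\tag{12}$$

Let $U=(\mathbf x,q/g^2)$. When $g=0$ we have $q=0$, and the last coordinate is omitted throughout.

**Lemma 1.** *There are constants $K_1,c_1$ with the following properties.*

*(a) If $\|v\|=1$ and $\|\gamma^\circ\|\le2K$, then $P(|v^TU|\ge c,\ |\gamma^{\circ T}\mathbf x|\le K_1)\ge c$. Consequently $Ef(\gamma^{\circ T}\mathbf x)(v^TU)^2\ge c_f>0$ for every positive continuous $f$.*

*(b) With probability at least $1-e^{-cn}$, all unit vectors $v$ with $\lambda\|v\|_1\le c_1$ satisfy*

$$\mathbb P_nS\,I(|z|\le K_1)\min(|v^TU|,1)\ge c.$$

*Proof.* By C1 and (12), the coordinates of $U$ are subexponential and $\|v^TU\|_{L^k}\le C\|v\|$. By C3, the last coordinate of $v$ is at most $C\|v^TU\|_{L^2}$ in absolute value. By C1 and the triangle inequality, the same bound then holds for $\|v\|$. The Paley–Zygmund inequality gives $P(|v^TU|\ge c)\ge c$ for unit $v$, and (a) follows on taking $K_1$ large.

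By (a), the average in (b) has expectation at least $c$. By symmetrization and contraction, its expected largest deviation is at most

$$C(c_1/\lambda)\,E\|\mathbb P_n\epsilon\,S\,I(|z|\le K_1)U\|_\infty\le Cc_1,$$

where the $\epsilon$ are independent random signs. Take $c_1$ small and apply the bounded differences inequality. This is the small-ball argument of Mendelson (2015). ∎

Freeze $\kappa$ and $\Lambda_0'=\Lambda'(\gamma_0)$ at their true values. Describe a candidate parameter with error covariance $t$ by

$$\vartheta^\circ=(b^\circ,\gamma^\circ,t,\omega^\circ),\qquad b^\circ=\beta^\circ+t\kappa,\qquad\omega^\circ=\sigma^{\circ2}+t^2\Lambda_0'.$$

The truth is $\vartheta=(b,\gamma,\alpha,\omega)$. The Jacobian of this change of coordinates and its inverse are bounded there.

Let $\mathcal N$ be the set where $\|(b^\circ,\gamma^\circ,\omega^\circ)-(b,\gamma,\omega)\|\le c_2$ and $|t|\le|\alpha|+c_2$. For small $c_2$, the quantity $\sigma^{\circ2}-t^2=\omega^\circ-(1+\Lambda_0')t^2$ is at least $c$ on $\mathcal N$. For a direction $v=(v_b,v_\gamma,v_t,v_\omega)$, let $v_-$ omit $v_t$, and put $\|v\|_*=\|v_-\|+\nu^2|v_t|$. Dots on $\ell$ denote derivatives in these coordinates.

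**Lemma 2.** *In (a) and (b), the norms may be taken under any parameter in $\mathcal N$.*

*(a) On $\mathcal N$, the derivatives of $\ell$ of orders one to three along unit vectors have $L^k$ norms at most $C$.*

*(b) At $(b,\gamma,t,\omega)\in\mathcal N$, we have $\|\partial_t\ell\|_{L^k}\le C(g^2+t^2)$ and $\|\partial_t^2\ell\|_{L^k}\le C(g+|t|)$. In particular, $\|v^T\dot\ell(\vartheta)\|_{L^k}\le C\|v\|_*$.*

*(c) Under the true parameter, $\|v^T\dot\ell(\vartheta)\|_{L^2}\ge c\|v\|_*$.*

*Proof.* (a) Put $y=Y-b^{\circ T}\mathbf x$, so that $Y-\beta^{\circ T}\mathbf x=y+t\kappa^T\mathbf x$. The derivatives of (1) in $(y,\gamma^{\circ T}\mathbf x,t,\omega^\circ)$ are bounded by polynomials in $S|y|+|\gamma^{\circ T}\mathbf x|+|\kappa^T\mathbf x|$. This variable has bounded moments, and the chain rule only adds factors $v^T\mathbf x$. These bounds, with the Gaussian tails of the density, also justify differentiating under the integral sign below.

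(b) The argument of the last $\Phi$ in (1) is

$$z+ty/\omega+t^2(\kappa^T\mathbf x+z/2)/\omega+O(t^3).$$

Expanding (1) and using $\Lambda'=-z\Lambda-\Lambda^2$ gives

$$\partial_t\ell\big|_{t=0}=\frac{Sqy}{\omega},\qquad\partial_t^2\ell\big|_{t=0}=S\Big[\{\Lambda'(z)-\Lambda_0'\}\frac{y^2-\omega}{\omega^2}-\frac{q^2}{\omega}\Big].$$

Their $L^k$ norms are at most $Cg^2$ and $Cg$. Taylor's formula and (a) give the claim.

(c) For a fixed function $f$ of the data, the derivative of $E(f\mid\mathbf x)$ along $v$ is $E(f\,v^T\dot\ell\mid\mathbf x)$. Apply this to

$$S,\qquad Se,\qquad S(e^2-k_2),\qquad S(e^3-3k_2e-k_3),$$

with $\mu,k_2,k_3$ held at their true values. These functions have bounded conditional second moments. By the Cauchy–Schwarz inequality, $\phi(z)\dot z$, $\Phi(z)\dot\mu$, $\Phi(z)\dot k_2$ and $\Phi(z)\dot k_3$ have $L^2$ norms at most $C\|v^T\dot\ell\|_{L^2}$, where the dots denote derivatives along $v$. By (3),

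$$\dot z=v_\gamma^T\mathbf x,\qquad\dot\mu=v_b^T\mathbf x+v_tq+O(|\dot z|),$$

$$\dot k_3=3\alpha^2v_t\Lambda''(z)+O(|\dot z|),\qquad\dot k_2=v_\omega+O(|\alpha uv_t|+|\dot z|).$$

Lemma 1(a) now bounds, in this order, $\|v_\gamma\|$, $\|v_b\|+g^2|v_t|$, $\alpha^2|v_t|$ and $|v_\omega|$ by $C\|v^T\dot\ell\|_{L^2}$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *With probability at least $1-C(e^{-L}+n^{-1})$,*

$$\|\tilde\gamma-\gamma\|+\|\tilde b-b\|+g^2|\tilde t-\alpha|\le Ca_n,\qquad\lambda\big(\|\tilde\gamma-\gamma\|_1+\|\tilde b-b\|_1\big)\le Ca_n^2 .$$

*Proof.* We follow the scheme of Negahban et al. (2012). Both $\gamma$ and $b$ are supported on $J=\{0\}\cup J_\beta\cup J_\gamma$, and $|J|\le3s$.

The coordinates of the probit score are centred and subexponential. By Bernstein's inequality their averages are all at most $A\lambda/2$ in absolute value, with probability at least $1-e^{-L}$. Put $\delta=\tilde\gamma-\gamma$. Comparing the objective (6) at $\tilde\gamma$ and $\gamma$ shows that $\|\delta\|_1\le4\|\delta_J\|_1\le C\sqrt s\|\delta\|$, and that the first-order Taylor remainder of the loss at $\delta$ is at most $Ca_n\|\delta\|$. By convexity, both facts hold also for $\delta^\circ=\delta/\max(1,\|\delta\|)$.

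The probit loss is convex, with second derivative at least $c$ on $[-K_1-1,K_1+1]$. The remainder at $\delta^\circ$ is therefore at least

$$c\,\mathbb P_nI(|z|\le K_1)\min(|\delta^{\circ T}\mathbf x|,1)^2\ge c\|\delta^\circ\|^2,$$

by Lemma 1(b). Hence $\|\delta^\circ\|\le Ca_n<1$, so $\delta^\circ=\delta$ and both bounds for $\tilde\gamma$ follow.

Now condition on $\tilde\gamma$ and use the second fold. By (12) and Chebyshev's inequality, $\mathbb P_n(\tilde q-q)^2\le Ca_n^2$ and $\mathbb P_n(q/g^2)^2\le C$ with probability at least $1-C/n$. Outside a further event of probability $Ce^{-L}$,

$$\|\mathbb P_nSeU\|_\infty\le C\lambda,\qquad|\mathbb P_nSe(\tilde q-q)|\le C\lambda a_n.$$

Here we use Bernstein's inequality for the coordinates of $\mathbf x$, and the conditional sub-Gaussianity of $e$ for the other two terms.

Put $v=(\tilde b-b,\ g^2(\tilde t-\alpha))$. The residual in (7) equals $e-v^TU-\tilde t(\tilde q-q)$ at $(\tilde b,\tilde t)$ and $e-\alpha(\tilde q-q)$ at $(b,\alpha)$. For large $A$, comparing the two objective values gives

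$$\tfrac12\mathbb P_nS(v^TU)^2+\lambda\|v\|_1\le Ca_n^2+Ca_n\|v\|.$$

If $\|v\|\ge a_n$, then $\lambda\|v\|_1\le Ca_n\|v\|\le c_1\|v\|$. Lemma 1(b) then bounds the first term below by $c\|v\|^2$. So in every case $\|v\|\le Ca_n$, and then $\lambda\|v\|_1\le Ca_n^2$. ∎

From now on we condition on initial fits satisfying Lemma 3. Put $\tilde\beta=\tilde b-\alpha\tilde\kappa$. Since $\|\gamma\|_1\le C\sqrt s$, we have $\|\tilde\kappa-\kappa\|\le Ca_n$ and $\lambda\|\tilde\kappa-\kappa\|_1\le Ca_n^2$. The same two bounds therefore hold for $\tilde\beta-\beta$. By (12), the variable

$$D=|\tilde z-z|+|(\tilde\beta-\beta)^T\mathbf x|+|\tilde\mu-\mu|$$

satisfies $\|D\|_{L^k}\le Ca_n$. Put $\eta=n^{-1/2}+a_n^2$. The letter $W$ denotes a variable, possibly changing between occurrences, with $W\ge1$ and $EW^2\le C$. It is set to one off the good events.

*Conditional means.* Write $R(t)=R(\alpha)-(t-\alpha)G$, where $G=\tilde\phi S\tilde q+\Lambda'(\tilde z)\zeta$. Note that

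$$\mu-\tilde b^T\mathbf x-\alpha\tilde q=(\beta-\tilde\beta)^T\mathbf x+\alpha\{\Lambda(z)-\Lambda(\tilde z)\}.$$

Taylor's formula then gives

$$\begin{aligned}E(\zeta\mid\mathbf x)&=w\mathbf x^T(\gamma-\tilde\gamma)+O(D^2),\\E\{R(\alpha)\mid\mathbf x\}&=w\mathbf x^T(\beta-\tilde\beta)+O(D^2),\\E(G\mid\mathbf x)&=wq+\Lambda_0'\,w\mathbf x^T(\gamma-\tilde\gamma)+H.\end{aligned}\tag{13}$$

Here $|H|\le C\{|\tilde q-q|+(|q|+|u|+D)D\}$, so $\|H\|_{L^k}\le C(g+a_n)a_n$. By Chebyshev's inequality, with probability at least $1-C/n$ the empirical $L^4$ norms of $D$, $H$, $q$ and $\tilde q-q$ obey the same bounds as their population norms, up to constants.

*The weights.* Let $f$ be a function of $\mathbf x$ with $\|f\|_{L^4}\le C$, and put $\bar f=fI(|f|\le\lambda^{-1/2})$. Since $\bar f^4\le n/L$, Bernstein's inequality gives $\mathbb P_n\bar f^4\le C$ with probability at least $1-e^{-3L}$.

For $m\ge2$ and each coordinate $x_k$ of $\mathbf x$, we have $E|w\bar fx_k|^m\le m!\,C^m\lambda^{-(m-2)/2}$. Truncation changes $Ewfx_k$ by at most $\lambda E|f|^3|x_k|\le C\lambda$. Bernstein's inequality therefore also gives

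$$|\mathbb P_nw\bar fx_k-Ewfx_k|\le C\lambda$$

with probability at least $1-2e^{-3L}$.

By Lemma 1(a), the eigenvalues of $Ew\mathbf x\mathbf x^T$ are at least $c$. Apply the above to $f_j=\iota_j^T(Ew\mathbf x\mathbf x^T)^{-1}\mathbf x$. A union bound shows that all the $h_j$ exist, with probability at least $1-Ce^{-L}$.

If $g>0$, apply it also to the residual $f_*$ from the $w$-weighted population projection of $q/g^2$ on $\mathbf x$. Then $\bar f_*$ is feasible in the program defining $h_*$. By Lemma 1(a), $Ewf_*q=g^2Ewf_*^2\ge cg^2$. Truncation costs at most $C\lambda g^2$, so Chebyshev's inequality gives $\mathbb P_nw\bar f_*q\ge cg^2$ with probability at least $1-C/n$. Optimality of $h_*$ and (12) now yield

$$\mathbb P_nh_*wq\ge cg^2-C(g+a_n)a_n.\tag{14}$$

This is trivially true if $g=0$.

Given the covariates, the centred versions of $\zeta$, $R(\alpha)$ and $G$ are independent across observations, with sub-Gaussian norms at most $C(1+D+|\tilde q|)$. Because $\mathbb P_nh^4\le A$, their averages weighted by any $h\in\{h_*,h_1,\dots,h_p\}$ are conditionally sub-Gaussian with norm at most $Cn^{-1/2}$. These noise terms are thus at most $Wn^{-1/2}$ for $h_*$. They are at most $C\lambda$ simultaneously for all $h_j$, with probability at least $1-Ce^{-L}$.

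*The curvature equation.* The constraint on $h_*$ and the $\ell_1$ bounds make the linear terms in (13) contribute $O(a_n^2)$. With (14) and the inequality $Cga_n\le cg^2/2+C^2a_n^2/(2c)$, this gives

$$|T_1(\alpha)|\le W\eta,\qquad\mathbb P_nh_*G\ge cg^2-W\eta.$$

Since $T_1(t)=T_1(\alpha)-(t-\alpha)\mathbb P_nh_*G$, it follows that

$$g^2|t-\alpha|\le C|T_1(t)|+W\eta\quad\text{for all }|t|\le K.\tag{15}$$

*The skewness equation.* Put $m=\mu-\tilde\mu$, so that $\tilde e=e+m$. The function $\tilde k_2=\sigma^2+\alpha^2\Lambda'(\tilde z)$ lies in the range of $\Pi$, and $|k_2-\tilde k_2|\le CD$. Hence

$$T_3(\alpha)=\big\{\langle\tilde e^2-3\tilde k_2,\tilde e\rangle-\alpha^3N\big\}-3\langle\Pi(\tilde e^2-\tilde k_2),\Pi\tilde e\rangle.\tag{16}$$

By (3) and (13),

$$E(\tilde e^3-3\tilde k_2\tilde e\mid\mathbf x,S=1)=\alpha^3\Lambda''(z)+3(k_2-\tilde k_2)m+m^3,$$

$$E\{\tilde\phi S\Lambda''(\tilde z)+\Lambda'''(\tilde z)\zeta\mid\mathbf x\}=\tilde\phi\,\Phi(z)\Lambda''(z)+O(D^2).$$

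So the term in braces in (16) is an i.i.d. average with mean $O(a_n^2)$ and variance $O(1/n)$. As $\Lambda''>0$, the second identity also gives $N\ge c$ with probability at least $1-C/n$.

For the last term of (16), condition on all $(\mathbf x_i,S_i)$. Then $\Pi$ is fixed and has rank at most two. On the selected units, each of $e$ and $e^2-k_2$ is centred and independent across observations, with bounded fourth moment. Expanding in an orthonormal basis of the range of $\Pi$, we see that the norms of $\Pi e$ and $\Pi(e^2-k_2)$ have fourth moments $O(n^{-2})$.

The remaining parts of $\tilde e$ and $\tilde e^2-\tilde k_2$ are $m$ and $2me+m^2+k_2-\tilde k_2$. Their norms have fourth moments $O(a_n^4)$, and $\Pi$ is a contraction. Thus the last term of (16) has second moment $O(a_n^4)$. We conclude that

$$|T_3(\alpha)|\le W\eta,\qquad|t^3-\alpha^3|\le C|T_3(t)|+W\eta\quad\text{for all }t.\tag{17}$$

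*Conclusion.* By the definition of $\check\alpha$, both $|T_1(\check\alpha)|$ and $|T_3(\check\alpha)|$ are at most $W\eta$. Also $|t^3-\alpha^3|\ge|t-\alpha|(t^2+\alpha^2)/2$. Writing $\Delta=\check\alpha-\alpha$, we obtain from (15) and (17) that

$$(\nu^2+\check\alpha^2)|\Delta|\le W\eta,\qquad\text{and hence}\qquad|\Delta|\le W\min\{\eta^{1/3},\ \eta/\nu^2\}.\tag{18}$$

If $sL\le\sqrt n$, then $\eta\le2n^{-1/2}$ and $|\Delta|\le Wr_n$. Otherwise $\eta\le2a_n^2$, and

$$g|\Delta|\le W\min\{g\eta^{1/3},\ \eta/g\}\le W\eta^{2/3}\le Wa_n.$$

Since $\check\beta=\tilde\beta-\Delta\tilde\kappa$ and $\|\tilde\kappa_+\|\le g+Ca_n$, (8) holds in both cases.

Finally let $sL\le\sqrt n$, so that $a_n^2\le\lambda$. By (13), the constraints on $h_j$ and the noise bounds, uniformly in $j\ge1$,

$$\gamma_j^d=\gamma_j+O(\lambda),\qquad\tilde\beta_j+\mathbb P_nh_jR(\alpha)=\beta_j+O(\lambda),$$

$$\mathbb P_nh_jG=\Lambda_0'(\gamma_j-\tilde\gamma_j)+O(g^2+\lambda).$$

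Moreover $\tilde\kappa_j=\Lambda_0'\tilde\gamma_j+O\{(g+a_n)a_n\}$. Therefore

$$\beta_j^d-\beta_j=O(\lambda)-\Delta(\tilde\kappa_j+\mathbb P_nh_jG)=-\Delta\Lambda_0'\gamma_j+O(\lambda+g^2|\Delta|).$$

By (18), $g^2|\Delta|\le Wn^{-1/2}$, and (9) follows. ∎

### A.3 Proof of Theorem 2

**(i)** Write $r_n=n^{-1/2}/\max(\nu,n^{-1/6})^2$. The plug-in estimate of $\nu$ has error at most $Ca_n+|\Delta|=O_p(n^{-1/6})$. So $\hat r/r_n$ and $r_n/\hat r$ are both $O_p(1)$. Since $L\to\infty$, (9) gives a constant $C_1$ such that, with probability tending to one, for all $j$,

$$|\gamma_j^d-\gamma_j|\le C_1\lambda,\qquad|\beta_j^d-\beta_j|\le C_1\lambda+W|\gamma_j|r_n .$$

Take $A_1\ge2C_1$. The claim about $\hat J_\gamma$ follows at once. With probability tending to one we also have

$$Wr_n\le\min(1,\sqrt{M_n}\,\hat r),\qquad Wr_n+\sqrt{M_n}\,\hat r\le M_nr_n.$$

If $\beta_j=0$, then $|\beta_j^d|\le2C_1\lambda+\sqrt{M_n}|\gamma_j^d|\hat r$, so $j\notin\hat J_\beta$. If $j\in J_\beta$, then (10) and $\sqrt{M_n}\,\hat r\le1$ give

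$$|\beta_j^d|\ge(3A_1-2C_1)\lambda+\sqrt{M_n}|\gamma_j^d|\hat r,$$

so $j\in\hat J_\beta$.

**(ii)** By (i), we may replace the selected sets in Step 4 by the true ones. Each starting point is then independent of the half on which it is updated.

A scoring step transforms by the Jacobian under a change of coordinates. The coordinates of Sect. A.1 act linearly on $(\beta,\gamma,\alpha)$ and otherwise only replace $\sigma^2$. So $\hat\theta_1$, $\Sigma_1$ and $\hat\Sigma_1$ are unchanged if we work in these coordinates and transform back. In them, the oracle model lies in a linear subspace $V$ of dimension at most $2s+4$.

Put $\bar a_n=a_n+\nu r_n$. By (11), eventually $r_n=n^{-1/2}\nu^{-2}$, and

$$r_n=o(\nu),\qquad\bar a_n=o(\nu^2),\qquad\bar a_n=o(n^{-1/4}),\qquad\bar a_nr_n=o(n^{-1/2}).\tag{19}$$

Let $\vartheta+\delta\in V$ be a starting point. We claim that $\delta_t=O_p(r_n)$ and $\|\delta_-\|=O_p(\bar a_n)$. The bounds on $\delta_t$ and $\delta_\gamma$ are in Theorem 1. Next, $\check\beta+\check\alpha\kappa=\tilde b+\check\alpha(\kappa-\tilde\kappa)$ is within $O_p(a_n)$ of $b$. By (8), setting the irrelevant slopes to zero moves it by $O_p(\bar a_n)$. Finally, (3) gives $\tilde\sigma^2-\sigma^2=O_p(a_n+|\check\alpha^2-\alpha^2|)$, and $|\check\alpha^2-\alpha^2|=O_p(\nu r_n)$. This bounds $\delta_\omega$.

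It therefore suffices to argue conditionally on a starting point with $|\delta_t|\le Cr_n$ and $\|\delta_-\|\le C\bar a_n$, for an arbitrary fixed $C$. Then $\|\delta\|_*\le C\bar a_n$. On the segment from $\vartheta$ to $\vartheta+\delta$, Lemma 2(a,b) gives $\|\partial_t^2\ell\|_{L^k}\le C\nu$. Hence, on that segment,

$$\|v^T\ddot\ell\,\delta\|_{L^k}\le C\{(\bar a_n+r_n)\|v_-\|+\bar a_n|v_t|\}.\tag{20}$$

By (19), this is $o(\|v\|_*)$ uniformly in $v$, and it is $o(n^{-1/2})$ for $v=\delta$. In particular, $\|v^T\dot\ell\|_{L^k}\le C\|v\|_*$ along the whole segment.

Choose a basis of $V$ in which the information at $\vartheta$ is the identity. By Lemma 2, the Euclidean norm in this basis is equivalent to $\|\cdot\|_*$. Let $\psi$ and $\tilde\psi$ be the scores at $\vartheta$ and $\vartheta+\delta$, and put $\tilde I=E\tilde\psi\tilde\psi^T$. By (20),

$$\sup_{\|v\|=1}\|v^T(\tilde\psi-\psi)\|_{L^2}\to0,$$

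so $\tilde I$ tends to the identity in operator norm. All unit linear combinations of $\tilde\psi$ have bounded fourth moments. Computing variances therefore gives, for each nonrandom $v$,

$$\|\hat I-\tilde I\|_F=O_p(s/\sqrt n)=o_p(1),\qquad\|(\hat I-\tilde I)v\|=O_p(\sqrt{s/n}\,\|v\|),\qquad\|(\mathbb P_n-E)\tilde\psi\|=O_p(\sqrt{s/n}).\tag{21}$$

To bound the bias, fix a unit vector $v$ and put $F(\xi)=E_{\vartheta+\xi\delta}\,v^T\tilde\psi$. Then $F(1)=0$ and $F'(0)=E(v^T\tilde\psi\;\delta^T\psi)$. Uniformly in $v$ and $\xi\in[0,1]$,

$$F''(\xi)=E_{\vartheta+\xi\delta}\big[v^T\tilde\psi\,\{(\delta^T\dot\ell)^2+\delta^T\ddot\ell\,\delta\}\big]=o(n^{-1/2}),$$

where the derivatives of $\ell$ are taken at $\vartheta+\xi\delta$. By (20), replacing $\delta^T\psi$ by $\delta^T\tilde\psi$ in $F'(0)$ costs $o(n^{-1/2})$. Taylor's formula now gives $\|E\tilde\psi+\tilde I\delta\|=o(n^{-1/2})$.

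The error after the scoring step is

$$\delta+\hat I^{-1}\mathbb P_n\tilde\psi=\hat I^{-1}\big\{(\hat I-\tilde I)\delta+(\tilde I\delta+E\tilde\psi)+(\mathbb P_n-E)\tilde\psi\big\}.$$

The first two terms in braces are $o_p(n^{-1/2})$, because $\sqrt s\,\bar a_n\to0$. For a nonrandom unit vector $v$, write

$$v^T\hat I^{-1}=v^T\tilde I^{-1}-v^T\tilde I^{-1}(\hat I-\tilde I)\hat I^{-1}.$$

By (21), the second part applied to $(\mathbb P_n-E)\tilde\psi$ is $O_p(s/n)=o_p(n^{-1/2})$. Also, $v^T\tilde I^{-1}\tilde\psi-v^T\psi$ has variance $o(1)$. The error in direction $v$ is thus $\mathbb P_nv^T\psi+o_p(n^{-1/2})$.

Averaging over the two halves gives $n^{-1}\sum_{i=1}^nv^T\psi_i+o_p(n^{-1/2})$. The summands have mean zero, variance one and bounded fourth moment, so Lyapunov's theorem applies. In the chosen basis, the linear functional $d^T\theta_1/(d^T\Sigma_1d)^{1/2}$ is represented by a unit vector. This proves the normal limit. The variance ratio tends to one because both matrices $\hat I$ tend to the identity in operator norm. ∎

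### A.4 Proof of Theorem 3

Start from a parameter with $\beta_+=0$ and the given $(\gamma,\sigma,\rho)$. Let $\theta^t$ have coordinates $(b,\gamma,t,\omega)$. Its outcome slopes are

$$\beta_+^t=-(t-\alpha)\Lambda_0'\gamma_+,\qquad\text{where }|\Lambda_0'|\ge c,\tag{22}$$

and $\theta^t\in\Theta_\gamma$ when $|t-\alpha|$ is small. Let $\ell_t'=\partial_t\ell$ along this path. Since $E_\xi\ell_\xi'=0$, Lemma 2(b) gives

$$\mathrm{KL}(P_{\theta^t}\|P_{\theta^\alpha})=\int_\alpha^tE_t\ell'_\xi\,d\xi=\int_\alpha^t\!\!\int_\xi^tE_\chi(\ell'_\xi\ell'_\chi)\,d\chi\,d\xi\le C(t-\alpha)^2(\nu^2+t^2)^2 .$$

By (5), $nr_n^2\nu^4\le1$ and $nr_n^6\le1$. So if $M\ge1$ and $|t-\alpha|=Mr_n$ is small, then

$$n\,\mathrm{KL}(P_{\theta^t}\|P_{\theta^\alpha})\le CM^6.\tag{23}$$

**(i)** Take $M=1$. By (23), the two error probabilities of any test between $\theta^\alpha$ and $\theta^t$ sum to at least $e^{-C}/2$ (Tsybakov (2009), Chap. 2). With (22), this gives the lower bound $cgr_n$.

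Next keep $(\gamma,\sigma,\rho)$ fixed and vary $\beta$. The data are a function of $(\mathbf x,Y^*,S^*)$, so the divergence between two such samples is at most

$$\frac{nE\{(\beta-\beta^\circ)^T\mathbf x\}^2}{2\sigma^2(1-\rho^2)}\le Cn\|\beta-\beta^\circ\|^2.\tag{24}$$

We now argue as for linear regression (Raskutti et al. (2011)). The sparse Varshamov–Gilbert lemma provides a set of $s$-sparse unit vectors at mutual distance at least $c$, whose log-cardinality is at least $cs\log(ep/s)$. Scale them by a small multiple of $\sqrt{s\log(ep/s)/n}$ and use them as outcome slopes. Fano's inequality, or the two-point bound if the set has bounded size, gives a lower bound of this order. The larger of the two lower bounds is at least half their sum.

**(ii)** Put $\pi_n=P_\theta(\bar J\ne\emptyset)+n^{-1}$, which tends to zero. Choose $M\to\infty$ so slowly that $M^6=o\{\log(1/\pi_n)\}$ and $Mn^{-1/6}\to0$. Let $\theta^\circ=\theta^t$, where $|t-\alpha|=Mr_n$ and $|t|\ge|\alpha|$. Applying the data processing inequality to the event $\{\bar J\ne\emptyset\}$ and using (23), we get

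$$P_{\theta^\circ}(\bar J\ne\emptyset)\le\frac{CM^6+\log2}{\log(1/\pi_n)}\to0 .$$

By (22), the claim holds with $M_n=|\Lambda_0'|M$.

**(iii)** By (24), the $p$ models have pairwise divergences at most $Cc^2\log p$. Their supports are distinct, so Fano's inequality proves the claim for small $c$. ∎
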